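# Delay Information Can Lower the Capacity of Wrap-Decoding in Asynchronous Unsourced Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an asynchronous unsourced multiple access channel (AUMAC) with blocklength $n$ and delays up to $\alpha n$, the wrap-decoder of Wu, Lin, Mross, and Jorswieck adds the tail of the received signal to its head and decodes by minimum Euclidean distance. Its *blind* version searches over all delays, and its *informed* version searches over permutations of the true delays. We ask which version supports the higher rate when the codebook is optimized. We consider the Gaussian AUMAC with $0<\alpha<1$, $K=o(n)$ users, total signal-to-noise ratio $P$, and one codebook whose per-user error must vanish for all delays. We first determine the capacity $C_{\rm w}$ of the wrapped channel. If $K\log n/n\to\infty$, the blind decoder achieves $C_{\rm w}$, although its metric ignores the noise doubling caused by wrapping. If $P>(1-2\alpha)/3$, the capacity of the informed decoder is strictly smaller than $C_{\rm w}$, and so is that of the blind decoder when $K\log n/n\to0$. The gain comes from decoy codewords, whose delay search absorbs the extra noise.

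## I. Introduction

In massive machine-type communication, many uncoordinated devices send short messages to one access point. The unsourced multiple access channel [1] models this by giving all devices the same codebook and asking the receiver only for the list of messages. Such devices are hard to synchronize. For a fixed number of users, delays that are short relative to the blocklength cost no capacity [2]. Asynchronous schemes for many users are given in [3], [4], and on the binary adder channel asynchrony can even make unsourced decoding easier [5].

Wu, Lin, Mross, and Jorswieck derived finite-blocklength achievability bounds for delays proportional to the blocklength [6], [7]. Following [8], the receiver in [7] wraps the tail of the received signal onto its head. Delays then become cyclic shifts, and the noise variance doubles on an initial window. For i.i.d. Gaussian codebooks, the bounds in [7] for the blind and informed decoders are nearly equal, with the informed decoder slightly ahead.

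Both decoders weight all symbols equally, so both are mismatched to the wrapped noise. The capacity of a mismatched decoder is unknown in general [9]. With Gaussian codebooks, nearest-neighbor decoding sees only the average noise power [10], but other codebooks may do better. We therefore ask what the two wrap-decoders achieve with the *best* codebook. To our knowledge, this question has not been studied.

For $K=o(n)$ users and a codebook that does not depend on the delays, we prove the following.

1. The capacity $C_{\rm w}$ of the wrapped channel is given by an explicit two-level power allocation.
2. The blind wrap-decoder achieves $C_{\rm w}$ when $K\gg n/\log n$.
3. The informed wrap-decoder obeys an explicit bound $C_{\rm cvx}$, which is below $C_{\rm w}$ exactly when $P>(1-2\alpha)/3$. The blind decoder obeys the same bound when $K\ll n/\log n$.

Thus, with enough users and power, restricting the search to the true delays loses a constant fraction of the rate.

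The converse uses the convexity of the decoding regions to pass to a noisier auxiliary channel. Auxiliary channels were used earlier for mismatch converses in [11], [12]. In the achievability proof, data is carried by narrowband codewords, in the spirit of the OFDMA scheme of [3]. The decoys form a sparse regression quantizer [13] whose columns are indexed by delays. Our codebook compensates for a wrong metric; the opposite direction, a metric that compensates for a wrong codebook, is studied in [14].

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, and $h(\cdot)$ is differential entropy. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $v_I$ for the restriction of $v$ to $I$. The cyclic shift on $\mathbb R^n$ is $\mathbf S$. Our $K$ and $D$ are the $\mathsf K_{\rm a}$ and $\mathsf D_{\rm m}$ of [7].

## II. System Model and Preliminaries

Fix $\alpha\in(0,1)$ and a total signal-to-noise ratio (SNR) $P>0$. Let $D=\lfloor\alpha n\rfloor$. The number of users $K\ge1$ may depend on $n$, and throughout
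$$k:=n/K\to\infty .$$

**Definition 1.** A *codebook* consists of $x_1,\dots,x_M\in\mathbb R^n$ with $\|x_m\|^2\le kP$. A *delay vector* consists of integers $0\le d_1\le\dots\le d_K\le D$. The messages $W_1,\dots,W_K$ are independent and uniform on $[M]$. User $i$ sends $x_{W_i}$ with delay $d_i$.

The receiver observes $n+D$ symbols in white Gaussian noise of unit variance and adds the last $D$ symbols to the first $D$. This gives
$$\tilde Y=\sum_{i=1}^K\mathbf S^{d_i}x_{W_i}+Z,\qquad Z\sim\mathcal N(0,\boldsymbol\Sigma),\tag{1}$$
where $\boldsymbol\Sigma$ is diagonal, with entries $2$ on $[D]$ and $1$ elsewhere.

**Definition 2** (the decoders of [7]). A *hypothesis* $\mathcal H$ is a list of $K$ distinct messages $m$, each with a delay $\hat d_m\in\{0,\dots,D\}$. Its signal is $x(\mathcal H)=\sum_{m\in\mathcal H}\mathbf S^{\hat d_m}x_m$. The *blind* wrap-decoder minimizes $\|\tilde Y-x(\mathcal H)\|$ over all hypotheses. The *informed* wrap-decoder minimizes it over hypotheses whose delays are a permutation of the delay vector. Ties are broken arbitrarily.

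**Definition 3.** A user is *in error* if its message is absent from the decoded list or is also sent by another user. The *per-user probability of error* (PUPE) is the expected fraction of users in error, maximized over delay vectors. A codebook has *rate* $R>0$ if $M=\lceil Ke^{kR}\rceil$, so that $\frac1n\log\binom MK\to R$. We denote by $C_{\rm blind}$ and $C_{\rm inf}$ the suprema of the rates achievable with vanishing PUPE by the two wrap-decoders. We denote by $C_{\rm opt}$ the same supremum for arbitrary decoders that observe $\tilde Y$.

Delay information is available to the receiver only. As in the construction of [7], the codebook does not depend on the delay vector.

Since $\binom Mi\le(M/K)^iK^i/i!$, we have, for bounded $\theta\ge0$,
$$\sum_{i\le\theta K}\binom Mi\le e^K(M/K)^{\theta K}=e^{\theta nR+o(n)}.\tag{2}$$

We use three standard facts [15], [16]. Here $g$ is a standard Gaussian vector.

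- **(G1) Concentration.** If $f$ is $\lambda$-Lipschitz, then $\Pr(f(g)-\mathbb Ef(g)\ge t)\le e^{-t^2/(2\lambda^2)}$ for $t\ge0$.
- **(G2) Sudakov–Fernique.** If centered Gaussian vectors satisfy $\mathbb E(U_i-U_j)^2\ge\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max_iU_i\ge\mathbb E\max_iV_i$.
- **(G3) Sudakov and Dudley.** For finite $T\subset\mathbb R^n$, let $\mathrm{wd}(T)=\mathbb E\max_{v\in T}\langle g,v\rangle$, and let $\mathsf N(T,u)$ be the least number of balls of radius $u$ that cover $T$. For absolute constants $c_1,c_2>0$ and all $u>0$,
$$c_1u\sqrt{\log\mathsf N(T,u)}\le\mathrm{wd}(T)\le c_2\int_0^\infty\sqrt{\log\mathsf N(T,y)}\,dy .$$

## III. Main Results

We first give the capacity of the wrapped channel. Subsections III-A and III-B then compare the two wrap-decoders with it.

Let $\beta=1-\alpha$, $\nu=\lfloor1/\beta\rfloor$, and $r=1-\nu\beta$. Define
$$\omega_\nu=\nu(\beta-r),\qquad\omega_{\nu+1}=(\nu+1)r,\qquad\sigma_j=\frac{1+(j-1)\sqrt2}{j}.$$
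Sums over $j$ run over $\{\nu,\nu+1\}$, and $\sum_j\omega_j=1$. A *power allocation* is a nonnegative pair $p=(p_\nu,p_{\nu+1})$ with $\sum_j\omega_jp_j\le P$. Put
$$F(p)=\sum_j\frac{\omega_j}{2j}\Big[\log(1+p_j)+(j-1)\log\Big(1+\frac{p_j}2\Big)\Big],\qquad C_{\rm w}=\max_pF(p),\tag{3}$$
$$C_{\rm cvx}=\max_p\sum_j\frac{\omega_j}2\log\Big(1+\frac{p_j}{\sigma_j^2}\Big).\tag{4}$$

**Theorem 1.** *For $K=o(n)$, we have $C_{\rm opt}=C_{\rm w}$, with or without delay information at the receiver.*

The proof is in Appendix A. The symbols of a codeword fall into two classes, of relative sizes $\omega_j$. Under every delay, a fraction $1/j$ of class $j$ avoids the doubled noise.

### A. Decoding Without Delay Information

**Theorem 2.** *Let $K=o(n)$.*

*(i) If $K\log n/n\to\infty$, then $C_{\rm blind}=C_{\rm w}$.*

*(ii) If $K\log n/n\to0$, then $C_{\rm blind}\le C_{\rm cvx}$.*

Part (i) is proved in Appendix B and part (ii) in Appendix C.

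Part (i) uses a coincidence built into wrapping. Take a codeword that is a short burst at the start of the block. As its delay runs from $0$ to $D$, it sweeps the window in which the noise is doubled. We put a few such *decoys* in the codebook. They are rarely sent, and a small fraction of silent users leaves room for them on the list.

The blind decoder chooses the delays of the decoys to fit the noise. We tune their energy so that their sum $\Delta$ can reach $Z/2$ on the window, but no further. Since
$$\|v-\Delta\|^2\ge\tfrac12\|v\|^2-\|\Delta\|^2,\quad\text{with equality at }\Delta=v/2,$$
the window in effect receives the matched weight $1/2$.

### B. Decoding With Perfect Delay Information

**Theorem 3.** *For $K=o(n)$, we have $C_{\rm inf}\le C_{\rm cvx}$. If $\alpha<1/2$ and $P\le(1-2\alpha)(2\sqrt2-1)/4$, then*
$$C_{\rm inf}=C_{\rm cvx}=\frac{1-2\alpha}2\log\Big(1+\frac P{1-2\alpha}\Big).\tag{5}$$

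**Corollary 1.** *We have $C_{\rm cvx}<C_{\rm w}$ if and only if $P>(1-2\alpha)/3$. In that case, if $K=o(n)$ and $K\log n/n\to\infty$, then*
$$C_{\rm inf}<C_{\rm blind}=C_{\rm opt}.$$

The separation also holds at a fixed target error. The next statement covers $K=\mu n$ for small $\mu$ and $K=\mu n/\log n$ for large $\mu$.

**Corollary 2.** *Let $C_{\rm cvx}<R<C_{\rm w}$. There is $\epsilon_0>0$ such that, for every $\epsilon>0$, there is $A<\infty$ with the following property. Whenever $An/\log n\le K\le n/A$, some codebook of rate $R$ has PUPE at most $\epsilon$ under blind decoding, while every codebook of rate $R$ has PUPE at least $\epsilon_0$ under informed decoding.*

The proofs are in Appendix C. These results compare the two decoding rules of [7]. A receiver that is free to change its rule cannot be hurt by delay information, and by Theorem 1 it gains no capacity from it.

## IV. Numerical Results

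We evaluate (3) and (4) as SNR penalties relative to the synchronous value $\frac12\log(1+P)$. As $P\to0$, the penalty factors of $C_{\rm w}$ and $C_{\rm cvx}$ tend to $2\nu/(\nu+1)$ and $\sigma_\nu^2$. As $P\to\infty$, they tend to $2^\alpha$ and $\prod_j\sigma_j^{2\omega_j}$.

The table gives these penalties in dB. For $n/\log n\ll K\ll n$, the $C_{\rm w}$ columns are exact for the blind decoder, and the $C_{\rm cvx}$ columns are lower bounds for the informed decoder. The last column is the average noise variance $1+\alpha$, the benchmark suggested by [10].

| $\alpha$ | $C_{\rm w}$, low SNR | $C_{\rm cvx}$, low SNR | $C_{\rm w}$, high SNR | $C_{\rm cvx}$, high SNR | $1+\alpha$ |
|---|---|---|---|---|---|
| 0.2 | 0 | 0 | 0.60 | 0.65 | 0.79 |
| 0.4 | 0 | 0 | 1.20 | 1.31 | 1.46 |
| 0.5 | 1.25 | 1.63 | 1.51 | 1.63 | 1.76 |
| 0.75 | 2.04 | 2.35 | 2.26 | 2.35 | 2.43 |

For example, at $\alpha=1/2$ and $P=1$ we have $C_{\rm w}=\frac14\log3\approx0.275$ and $C_{\rm cvx}\approx0.261$ nats per channel use. These are asymptotic values. The decoy construction needs $1\ll k\ll\log n$, and we claim no gain at the blocklength $n=4000$ used in [7].

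## V. Conclusions

For $n/\log n\ll K\ll n$, the mismatch capacity of the blind wrap-decoder equals the capacity of the wrapped channel. The search over delays is what makes this possible: when $P>(1-2\alpha)/3$, restricting it to the true delays lowers the capacity. We have not determined $C_{\rm inf}$ outside the range of (5), or $C_{\rm blind}$ in general for $K=O(n/\log n)$.

## Appendix A: Proof of Theorem 1

All proofs apply along any sequence of pairs $(n,K)$ satisfying the stated growth conditions. The parameter $\delta>0$ is small, and $1/\delta$ is an integer. Constants in $O(\cdot)$ do not depend on $\delta$. Terms $o(\cdot)$ refer to $n\to\infty$ with $\delta$ fixed and are uniform in the delays.

### Clean symbols

Symbol $t$ of a codeword with delay $d$ meets unit noise exactly when $D-d<t\le n-d$. We then call it *clean*. After scaling by $n$, the clean symbols form a window $[\tau,\tau+\beta)$ with $\tau\in[0,\alpha]$, up to rounding.

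Give $u\in[0,1)$ the *class* $\nu+1$ if $u\bmod\beta<r$, and the class $\nu$ otherwise. Class $j$ has measure $\omega_j$. Let $j_t$ be the class of $(t-1)/n$.

**Lemma 1.** *(i) Every window meets class $j$ in measure $\omega_j/j$. (ii) There is a distribution on at most $2\nu$ windows that covers every point of class $j$ with probability $1/j$.*

*Proof.* A window contains each residue modulo $\beta$ once, which gives (i). For (ii) and $0\le i<\nu$, give probability $\frac{\nu-i}{\nu(\nu+1)}$ to $\tau=i\beta$ and probability $\frac{i+1}{\nu(\nu+1)}$ to $\tau=r+i\beta$. Write $u=u_0+i\beta$ with $0\le u_0<\beta$. If $u_0\ge r$, the windows containing $u$ have total probability $\frac{(\nu-i)+(i+1)}{\nu(\nu+1)}=\frac1\nu$. If $u_0<r$, the total is $\frac{(\nu-i)+i}{\nu(\nu+1)}=\frac1{\nu+1}$. ∎

By (ii), there is a distribution $(\lambda_d)$ on at most $2\nu$ delays under which all but $O(1)$ symbols $t$ are clean with probability $1/j_t$.

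### Converse

Let all users have the same delay $d$, known to the receiver, and put $X=\sum_ix_{W_i}$. Then
$$\mathbf S^{-d}\tilde Y=X+Z_d,\qquad Z_d\sim\mathcal N(0,\boldsymbol\Sigma_d),\quad\boldsymbol\Sigma_d=\mathbf S^{-d}\boldsymbol\Sigma\mathbf S^d.$$
The variances $v_t=\operatorname{Var}X_t$ satisfy $\sum_tv_t\le nP$.

If user $i$ has error probability $\epsilon_i$, Fano's inequality for lists gives $I(W_i;\tilde Y)\ge(1-\epsilon_i)\log(M/K)-\log2$. The messages are independent, so vanishing PUPE implies
$$I(X;X+Z_d)\ge nR-o(n).\tag{6}$$

The left side is at most $\sum_t\frac12\log(1+v_t/(\boldsymbol\Sigma_d)_{tt})$. Average this bound over $(\lambda_d)$ and apply Jensen's inequality within each class. The result is at most $nC_{\rm w}+O(\log n)$, where the last term covers the $O(1)$ symbols affected by rounding. Hence $R\le C_{\rm w}$.

### Achievability

We prove a coding lemma that also serves for Theorem 2. Put
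$$s=\lfloor\delta^2D\rfloor,\qquad L=s/\delta,\qquad D'=L/\delta+L .$$
For small $\delta$ and large $n$,
$$L/\delta\le D,\qquad D+L-s\le D'\le(1+\delta)D<n.\tag{7}$$
Split $[D']$ into consecutive blocks $I$ of length $s$, and define the norm
$$\|v\|_\star=\sum_I\sqrt{s/2}\,\|v_I\|+\sqrt{n-D'}\,\|v_{[n]\setminus[D']}\| .$$
The Cauchy–Schwarz inequality gives
$$\|v\|_\star\le\sqrt n\,\|\boldsymbol\Sigma^{-1/2}v\|,\qquad\|v\|_\star\le\sqrt{n-D/2}\,\|v\|.\tag{8}$$

For $\gamma\ge0$ and large $n$, we also have
$$\operatorname{vol}\{v:\|v\|_\star\le(1+\gamma)n\}\le e^{h(Z)+(\gamma+\delta)n}.\tag{9}$$
Indeed, the volume is at most $e^{(1+\gamma)n}\int e^{-\|v\|_\star}dv$, and the integral factors over boundedly many blocks. The unit ball of $\mathbb R^l$ has volume $V_l\le(2\pi e/l)^{l/2}$, so
$$\int_{\mathbb R^l}e^{-\sqrt l\,\|v\|/\sigma}dv=l!\,V_l\,(\sigma/\sqrt l)^l\le e\sqrt l\,e^{-l}(2\pi e\sigma^2)^{l/2}.$$
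Use $\sigma^2=2$ on $[D']$ and $\sigma^2=1$ on the rest. Then (9) follows from $D'-D\le\delta n$.

For a power allocation $p$, let $\mathbf G$ be the diagonal matrix with entries $\sqrt{p_{j_t}}$.

**Lemma 2.** *Let $0<R<F(p)$ and $\epsilon,c>0$. Take $\delta$ small enough and then $n$ large enough. Let $0\le J\le\delta^2K$, and let $q_1,\dots,q_J\in\mathbb R^n$ satisfy*
$$\|q_m\|^2\le kP,\qquad\Big\|\sum_mq_m\Big\|^2\le n.\tag{10}$$
*There is a codebook of rate $R$ with three kinds of messages: $J$ decoys with codewords $q_m$; $\lceil2\delta^2M\rceil$ silent messages with codeword $0$; and regular messages with codewords in the range of $\mathbf G$. It has the following property.*

*Let $\mathcal I$ be the set of users whose message is regular and is sent by no other user. Let $x_{\rm reg}(\mathcal H)$ be the part of $x(\mathcal H)$ due to regular messages. For every delay vector, with probability at least $1-3\delta$:*

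*(a) the vector $E=\sum_{i\notin\mathcal I}\mathbf S^{d_i}x_{W_i}$ satisfies $\|E\|\le\delta\sqrt n$;*

*(b) every hypothesis with $\|\tilde Y-x_{\rm reg}(\mathcal H)\|_\star\le(1+c\delta)n$ leaves at most $(\epsilon+\delta)K$ users in error.*

The proof is in Appendix D.

Apply Lemma 2 with $J=0$ and $c=2$, and decode by minimizing $\|\boldsymbol\Sigma^{-1/2}(\tilde Y-x(\mathcal H))\|$. One hypothesis lists the messages of $\mathcal I$ at their true delays and silent messages at the remaining true delays. Its residual is $Z+E$.

With probability at least $1-3\delta-o(1)$, (a) and (b) hold and the minimum is at most $(1+2\delta)\sqrt n$. By (8), the minimizer then satisfies the condition in (b). So the PUPE is at most $\epsilon+4\delta+o(1)$. Letting $\epsilon$ and $\delta$ tend to zero slowly shows that every $R<F(p)$ is achievable. The same argument applies if the search is restricted to permutations of the true delays. ∎

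## Appendix B: Proof of Theorem 2(i)

Here $k=o(\log n)$. Put $J=\lfloor\delta^2K\rfloor$.

**Lemma 3.** *For large $n$ there are $q_1,\dots,q_J$ satisfying (10) with the following properties. Let $\mathcal Q$ be the set of all sums $\sum_{m\in T}\mathbf S^{\hat d_m}q_m$ with $T\subseteq[J]$ and $0\le\hat d_m\le D$.*

*(a) Every $\Delta\in\mathcal Q$ satisfies $\|\Delta\|_\star\le D/2+O(\delta n)$.*

*(b) With probability $1-o(1)$, some $\Delta\in\mathcal Q$ satisfies $\|Z-\Delta\|^2\le n-D/2+O(\delta n)$.*

The proof is in Appendix E.

Fix $R<C_{\rm w}$, and use these decoys in Lemma 2 with an optimal $p$. Since $K\to\infty$, at least $J$ users send silent messages with probability $1-o(1)$. Then $|\mathcal I|+J\le K$. We work on the event where this, both conclusions of Lemma 2, and Lemma 3(b) hold.

Form a hypothesis from the messages of $\mathcal I$ at their true delays, the decoys and delays given by Lemma 3(b), and enough silent messages to fill the list. Its residual is $Z-\Delta+E$. The output $\hat{\mathcal H}$ of the blind decoder does at least as well, so
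$$\|\tilde Y-x(\hat{\mathcal H})\|^2\le n-D/2+O(\delta n).$$

Each decoy appears in $\hat{\mathcal H}$ at most once. Hence $x(\hat{\mathcal H})=x_{\rm reg}(\hat{\mathcal H})+\hat\Delta$ with $\hat\Delta\in\mathcal Q$. The triangle inequality, (8), and Lemma 3(a) give
$$\begin{aligned}\|\tilde Y-x_{\rm reg}(\hat{\mathcal H})\|_\star&\le\sqrt{n-D/2}\,\|\tilde Y-x(\hat{\mathcal H})\|+\|\hat\Delta\|_\star\\&\le(n-D/2)+D/2+O(\delta n)\\&=n+O(\delta n).\end{aligned}$$

The implied constant does not depend on $\delta$ or on the codebook, so we may take it as $c$ in Lemma 2. By Lemma 2(b), the PUPE is at most $\epsilon+4\delta+o(1)$. Thus $C_{\rm blind}\ge C_{\rm w}$, and Theorem 1 gives the reverse inequality. ∎

## Appendix C: Proofs of Theorems 2(ii) and 3 and of the Corollaries

### The upper bound

Suppose that codebooks of rate $R$ have PUPE at most $\epsilon_n\to0$, either under the informed decoder or under the blind decoder with $K\log n=o(n)$. We use equal delays and the notation $X$, $Z_d$, $\lambda_d$ of Appendix A. Let $\mathcal X$ be the set of sums of the codewords of $K$ distinct messages. Define
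$$\psi(z,v)=2\langle z,v\rangle-\|v\|^2,\qquad\Phi(z)=\max_{x\in\mathcal X}\psi(z,x-X).$$
For fixed messages, $\Phi$ is convex.

*Step 1: Reliable decoding makes $\Phi(Z_d)$ small.* The decoder maximizes $\psi(Z_d,\mathbf S^{-d}x(\mathcal H)-X)$. Its search includes every hypothesis with all delays equal to $d$. So the value it attains is at least $\Phi(Z_d)$.

With probability $1-o(1)$, at most $\sqrt{\epsilon_n}K$ users are in error. The decoded list then has at most $\sqrt{\epsilon_n}K$ messages that were not sent. Given the messages, (2) shows that there are at most $2^Ke^{o(n)}=e^{o(n)}$ such lists. Each list has one delay assignment under the informed decoder and $(D+1)^K=e^{o(n)}$ under the blind decoder.

For fixed $v$, we have $\mathbb Ee^{\psi(Z_d,v)/4}\le1$, because $\boldsymbol\Sigma_d\preceq2\mathbf I$. Markov's inequality and a union bound over these $e^{o(n)}$ hypotheses give
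$$\Phi(Z_d)\le o(n)\quad\text{with probability }1-o(1).\tag{11}$$

*Step 2: Averaging the noises.* Couple the noises by $Z_d=\boldsymbol\Sigma_d^{1/2}g$, with one standard Gaussian vector $g$. Put $\bar Z=\sum_d\lambda_dZ_d$. The coordinates of $\bar Z$ are independent Gaussians. All have variance at least $1$, and all but $O(1)$ have standard deviation $\sigma_{j_t}$. At most $2\nu$ delays are involved, so (11) and convexity give $\Phi(\bar Z)\le o(n)$ with probability $1-o(1)$.

*Step 3: Estimating $X$ through the averaged noise.* Because of collisions, $X$ need not lie in $\mathcal X$. Complete the set of sent messages to a $K$-set by adding uniformly chosen new messages, and let $X^\circ\in\mathcal X$ be its sum. Then $X-X^\circ=\sum_m\eta_mx_m$, where $\eta$ is exchangeable, $\sum_m\eta_m=0$, and $\|\eta\|^2$ is the number of ordered pairs of colliding users. Hence $\mathbb E\eta_1\eta_2=-\mathbb E\eta_1^2/(M-1)$, and
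$$\mathbb E\|X-X^\circ\|^2\le2kP\,\mathbb E\|\eta\|^2\le2nPK/M=o(n).$$

Let $U=X+(1-\delta)\bar Z$, and let $\hat X$ be a point of $\mathcal X$ nearest to $U$. With probability $1-o(1)$,
$$\begin{aligned}-o(n)&\le\psi((1-\delta)\bar Z,X^\circ-X)\le\psi((1-\delta)\bar Z,\hat X-X)\\&=(1-\delta)\psi(\bar Z,\hat X-X)-\delta\|\hat X-X\|^2\\&\le o(n)-\delta\|\hat X-X\|^2.\end{aligned}$$
So there is $\gamma_n\to0$ such that the event $\mathcal F=\{\|\hat X-X\|^2>\gamma_nn\}$ has probability $\pi_n\to0$.

*Step 4: Mutual information.* Let $Y'=X+Z'$, where $Z'$ has the law of $Z_d$ and is independent of everything else. Then
$$I(X;Y')\le I(X;U)+\log2+I(X;Y'\mid U,\mathbf 1_{\mathcal F}).$$
We bound the last term by the Gaussian capacity formula. On $\mathcal F^c$, subtract $\hat X$, which is a function of $U$. On $\mathcal F$, subtract $\mathbb EX$ and use $\mathbb E\|X-\mathbb EX\|^2\le nP$. This gives
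$$I(X;Y'\mid U,\mathbf 1_{\mathcal F})\le\frac{\gamma_nn}2+\frac{\pi_nn}2\log\Big(1+\frac P{\pi_n}\Big)=o(n).$$
By (6), the Gaussian bound on $I(X;U)$, and Jensen's inequality within each class,
$$nR-o(n)\le I(X;U)\le nC_{\rm cvx}-n\log(1-\delta)+O(\log n).$$
Letting $\delta\to0$ gives $R\le C_{\rm cvx}$. ∎

### Equality in (5)

For $\alpha<1/2$, we have $\nu=1$ and $\omega_1=1-2\alpha$, and class $1$ is $[\alpha,1-\alpha)$. Water-filling in (4) uses only this class when $P/\omega_1\le\sigma_2^2-1=(2\sqrt2-1)/4$. This gives the stated value of $C_{\rm cvx}$, which equals $F(p)$ for $p=(P/\omega_1,0)$.

For this $p$, every allowed shift of every codeword in Appendix A vanishes on $[D]$. The Euclidean and weighted metrics therefore rank all hypotheses identically. So the informed wrap-decoder achieves every rate below $F(p)$. ∎

### Corollary 1

For $y>0$, the function $\sigma\mapsto\log(1+y/\sigma^2)$ is strictly convex. Hence each term of (4) with $\omega_j>0$ is at most the corresponding term of (3), with equality exactly when $j=1$ or $p_j=0$. So $C_{\rm cvx}=C_{\rm w}$ if and only if some maximizer of $F$ puts all its power on class $1$.

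This requires $\alpha<1/2$. By concavity, it then holds exactly when the marginal rate of class $1$ is at least that of class $2$:
$$\frac1{2(1+P/\omega_1)}\ge\frac38.$$
This is the condition $P\le(1-2\alpha)/3$. The second claim follows from Theorems 1–3. ∎

### Corollary 2

If informed PUPEs could be arbitrarily small with $K/n$ arbitrarily small, we would obtain a sequence contradicting the upper bound above. This gives $\epsilon_0$ and a threshold for $K/n$.

If, for some $\epsilon$, the blind claim failed for arbitrarily large $A$, we would obtain pairs $(n,K)$ with $k\to\infty$ and $k/\log n\to0$ for which no codebook has PUPE at most $\epsilon$. This contradicts Appendix B. ∎

## Appendix D: Proof of Lemma 2

*Construction.* Let $B=\lceil K/k\rceil$, $w=n/B$, and $N=(1+\delta)K/B$. Then $k\le w\le k^2$ and $w/N=k/(1+\delta)$.

Split the frequencies $0,\dots,\lfloor n/2\rfloor$ into $B$ intervals, called bands, whose lengths differ by at most one. Let $\boldsymbol\Pi_b$ project onto the real signals whose discrete Fourier transform is supported on band $b$ and its negative. These projectors commute with $\mathbf S$, sum to $\mathbf I$, and have rank $w+O(1)$.

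Divide the regular messages as evenly as possible among the bands. For a message $m$ in band $b$, draw an independent standard Gaussian vector $g_m$ and put
$$\xi_m=N^{-1/2}\mathbf G\boldsymbol\Pi_bg_m .$$
Set $x_m=\xi_m$ if $\|\xi_m\|^2\le kP$ and $\|\boldsymbol\Pi_bg_m\|^2\le2w$. Otherwise set $x_m=0$ and call $m$ *spoiled*. Since $\mathbb E\|\xi_m\|^2\le(1+o(1))kP/(1+\delta)$ and $w\to\infty$, Chebyshev's inequality shows that a message is spoiled with probability $o(1)$.

Let $\mathcal I'\subseteq\mathcal I$ keep at most the first $\lfloor N\rfloor$ users of each band. Then $\mathbb E|\mathcal I\setminus\mathcal I'|=o(K)$. Indeed, nobody is dropped if $B=1$. Otherwise the band loads are binomial with means at most $(1+o(1))K/B$, and $K/B\ge k/2\to\infty$.

Call a user *good* if it lies in $\mathcal I'$ and its message is not spoiled.

*Step 1: Collisions and transmitted decoys.* Write $E=E_1+E_2$, where $E_1$ comes from colliding regular messages and $E_2$ from decoys. Given that two users send different messages, the probability that both collide with other users does not depend on which messages they send. Expanding the squares therefore gives, for a fixed codebook and all delays,
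$$\mathbb E\|E_1\|^2\le\frac{K^2}{M^2}\Big\|\sum_{m\text{ regular}}x_m\Big\|^2+\frac{2nPK}M,\qquad\mathbb E\|E_2\|^2\le\frac{K^2n}{M^2}+\frac{nPJ}M.\tag{12}$$
The regular codewords are independent and symmetric, so the squared norm of their sum has mean at most $MkP$. Since $K/M\to0$, both bounds are $o(n)$ with probability $1-o(1)$ over the codebook.

*Step 2: Entropy of a set of users.* Fix the messages, the delays, and a set $\mathcal S\subseteq\mathcal I'$ of size $\theta K$. Let
$$V=Z+\sum_{i\in\mathcal S}\mathbf S^{d_i}\xi_{W_i},$$
which is Gaussian. We claim that
$$h(V)-h(Z)\ge\frac{\theta nF(p)}{1+\delta}-o(n).\tag{13}$$

Put $\mathbf G_d=\mathbf S^d\mathbf G\mathbf S^{-d}$, and let $\mathcal S_b$ be the part of $\mathcal S$ in band $b$. The covariance of $V$ is
$$\boldsymbol\Sigma+\frac1N\sum_b\sum_{i\in\mathcal S_b}\mathbf G_{d_i}\boldsymbol\Pi_b\mathbf G_{d_i}.$$

Let $\mathbf A$ be $\boldsymbol\Sigma$ or $\mathbf G_d$. Its diagonal is bounded and has $O(1)$ jumps. So its entries in the Fourier basis are $O(1/l)$ at cyclic frequency distance $l\ge1$. Only $O(\min\{l,w\})$ pairs of frequencies at distance $l$ have exactly one member in the support of $\boldsymbol\Pi_b$. Hence
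$$\|\mathbf A\boldsymbol\Pi_b-\boldsymbol\Pi_b\mathbf A\|_F^2=O(\log w).$$

The trace norm of a product is at most the product of the Frobenius norms. Thus both $\mathbf G_d\boldsymbol\Pi_b\mathbf G_d-\boldsymbol\Pi_b\mathbf G_d^2\boldsymbol\Pi_b$ and $\boldsymbol\Sigma\boldsymbol\Pi_b-\boldsymbol\Pi_b\boldsymbol\Sigma\boldsymbol\Pi_b$ have trace norm $O(\sqrt{w\log w})$. The covariance of $V$ is therefore within $O(B\sqrt{w\log w})=o(n)$, in trace norm, of
$$\sum_b\boldsymbol\Pi_b\mathbf A_b\boldsymbol\Pi_b,\qquad\mathbf A_b=\boldsymbol\Sigma+\frac1N\sum_{i\in\mathcal S_b}\mathbf G_{d_i}^2 .$$
Both matrices dominate $\mathbf I$, and on such matrices $\log\det$ is $1$-Lipschitz in trace norm.

For a unit vector $u$, Jensen's inequality gives $\log\langle u,\mathbf A_bu\rangle\ge\langle u,(\log\mathbf A_b)u\rangle$. Apply this to an eigenbasis of each block, and use that $\boldsymbol\Pi_b$ has constant diagonal. We obtain
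$$\begin{aligned}h(V)-h(Z)&\ge\sum_b\frac{\operatorname{rank}\boldsymbol\Pi_b}{2n}\operatorname{tr}\log(\boldsymbol\Sigma^{-1}\mathbf A_b)-o(n)\\&\ge\sum_b\frac{\operatorname{rank}\boldsymbol\Pi_b}{2nN}\sum_{i\in\mathcal S_b}\operatorname{tr}\log(\mathbf I+\boldsymbol\Sigma^{-1}\mathbf G_{d_i}^2)-o(n).\end{aligned}$$
The second step uses concavity of the logarithm and $|\mathcal S_b|\le N$. By Lemma 1(i), each trace in the last line is $2nF(p)+O(1)$. This proves (13).

*Step 3: The delays of regular codewords can be discretized cheaply.* A nonzero regular codeword in band $b$ has the form $x=\mathbf Gy$, with $y$ in the range of $\boldsymbol\Pi_b$ and $\|y\|^2\le2k$. Consequently $\max_ty_t^2=O(kw/n)$.

Let $f$ be a frequency of the band. Suppose that the points $(d/n,\ fd/n\bmod1)$ and $(d'/n,\ fd'/n\bmod1)$ lie in a square of side $\rho\le1$. Then $\mathbf G_d$ and $\mathbf G_{d'}$ differ in $O(\rho n)$ entries, and $\|\mathbf S^dy-\mathbf S^{d'}y\|=O(w\rho\sqrt k)$. Since $w\le k^2$,
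$$\|\mathbf S^dx-\mathbf S^{d'}x\|=O(k^{5/2}\sqrt\rho).$$

The set of shifts of $x$ lies in the ball of radius $\sqrt{kP}$. By the last bound, its covering number at any smaller radius $u$ is $O((k^{5/2}/u)^4)$. By Dudley's bound, its width is $O(\sqrt{k\log k})$.

Widths add under Minkowski sums. So, for any set $T$ of at most $K$ regular messages, the set of all sums $\sum_{m\in T}\mathbf S^{\hat d_m}x_m$ has width $O(K\sqrt{k\log k})=o(n)$. By Sudakov's bound, it is covered by $e^{o(n)}$ balls of radius $\delta\sqrt n$.

*Step 4: Missing a large set of users.* Keep the setting of Step 2, with $\theta\ge\epsilon$. Let $\mathcal V$ consist of the vectors
$$\sum_{m\in T}\mathbf S^{\hat d_m}x_m-\sum_{i\notin\mathcal S}\mathbf S^{d_i}x_{W_i}.$$
Here the delays $\hat d_m$ are arbitrary. The set $T$ ranges over sets of at most $K$ regular messages that contain no message of $\mathcal S$ and at most $(\theta+\delta)K$ unsent messages. Since $\mathcal S\subseteq\mathcal I$, the random set $\mathcal V$ is independent of $V$.

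Let $\mathcal E_{\mathcal S}$ be the event that $\|V-v\|_\star\le(1+c\delta)n$ for some $v\in\mathcal V$. By (2), Step 3, (8), and (9), this event confines $V$ to a set of volume at most
$$\exp\{h(Z)+(\theta+\delta)nR+(c+2)\delta n+o(n)\}.$$
The density of $V$ is at most $e^{-h(V)+\delta n}$, except on a set of probability $\Pr(\chi_n^2<(1-2\delta)n)\le e^{-\delta^2n}$. With (13), we get
$$\Pr(\mathcal E_{\mathcal S})\le e^{-\delta^2n}+e^{-\epsilon n(F(p)-R)+O(\delta n)}\le2e^{-\delta^2n}\tag{14}$$
for small enough $\delta$.

*Step 5: One codebook for all delays.* There are at most $2^K$ sets $\mathcal S$ and $\binom{D+K}K\le(e(k+1))^K=e^{o(n)}$ delay vectors. Sum (14) over both and apply Markov's inequality. Together with the earlier estimates, this yields a codebook for which:

- a fraction $o(1)$ of the messages is spoiled;
- the bounds in (12) are $o(n)$;
- for every delay vector, the probability that some $\mathcal E_{\mathcal S}$ with $|\mathcal S|\ge\epsilon K$ occurs is $o(1)$.

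For this codebook, (a) fails with probability $o(1)$. The expected fraction of users who are not good is at most $2\delta^2+o(1)$. So, with probability at least $1-2\delta-o(1)$, at most $\delta K$ users are not good and no such event $\mathcal E_{\mathcal S}$ occurs.

In that case, take a hypothesis as in (b), and let $\mathcal S$ be the set of good users that it misses. Its list has at most $|\mathcal S|+\delta K$ unsent messages. Good users are not spoiled, so $\tilde Y-x_{\rm reg}(\mathcal H)=V-v$ for some $v\in\mathcal V$. If $|\mathcal S|\ge\epsilon K$, the event $\mathcal E_{\mathcal S}$ would occur. Hence $|\mathcal S|<\epsilon K$, and at most $(\epsilon+\delta)K$ users are in error. ∎

## Appendix E: Proof of Lemma 3

Put
$$\ell=L-s=(1-\delta)L,\qquad a=\frac{D^2}{4J^2\log n}.$$
Since $k=o(\log n)$, we have $Ja=o(n)$ and $a=o(k)$. Let $q_m$ equal $\sqrt{a/\ell}\,\zeta_m$ on $[\ell]$ and zero elsewhere, where the $\zeta_m\in\mathbb R^\ell$ are independent standard Gaussian vectors. We show that (10), part (a), and the bounds (15) and (16) below hold with probability $1-o(1)$.

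*Individual decoys.* By (G1) and a union bound,
$$\|q_m\|^2\le2a,\qquad\|\mathbf S^lq_m-q_m\|^2\ge2(1-\delta)a\quad\text{for all }m\text{ and }0<l<s.\tag{15}$$
Indeed, these norms have second moments $a$ and $2a$ and Lipschitz constants at most $2\sqrt{a/\ell}$, so each inequality fails with probability exponentially small in $n$. Also $\mathbb E\|\sum_mq_m\|^2=Ja=o(n)$. This gives (10).

*Part (a).* There are $(D+2)^J\le n^J$ choices of $T$ and the delays. Fix one, with sum $\Delta$. By (7), $\Delta$ is supported on $[D']$. So $\|\Delta\|_\star$ is the maximum of $\langle\Delta,u\rangle$ over vectors with $\|u_I\|^2\le s/2$ for every block $I$.

A shifted decoy meets at most $L/s$ blocks, on which such a $u$ has energy at most $L/2$. Hence $\|\Delta\|_\star$ is a Lipschitz function of $(\zeta_m)$, with squared constant at most
$$J\cdot\frac a\ell\cdot\frac L2=\frac{Ja}{2(1-\delta)}.$$
By (8), its mean is at most $\sqrt{nJa}=o(n)$. By (G1) and a union bound, all choices satisfy
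$$\|\Delta\|_\star\le o(n)+\sqrt{\frac{Ja}{2(1-\delta)}}\sqrt{2(1+\delta)J\log n}=\frac D2+O(\delta n).$$

*Evenly spread decoys.* Split $[L/\delta]\subseteq[D]$ into $1/\delta$ consecutive segments of length $L$. Assign each decoy to a segment, with at most $\lceil\delta J\rceil$ decoys per segment. A decoy assigned to the segment starting at $iL+1$ may use the delays $iL,\dots,iL+s-1$, all of which keep it inside that segment. Let $\mathcal Q_0\subseteq\mathcal Q$ be the set of sums of all $J$ decoys with such delays.

For fixed delays, such a sum has independent Gaussian coordinates, with variances at most $\lceil\delta J\rceil a/\ell=(1+O(\delta))Ja/D$. By (G1) and a union bound, every $\Delta\in\mathcal Q_0$ satisfies
$$\|\Delta\|\le\sqrt{Ja}+(1+O(\delta))\sqrt{\frac{Ja}D}\sqrt{2J\log n}=(1+O(\delta))\sqrt{D/2}.\tag{16}$$
Fix decoys for which (10), part (a), (15), and (16) hold.

*Part (b).* For one decoy, consider the $s$ Gaussian variables $\langle\mathbf S^dq_m,Z\rangle$ as $d$ ranges over its permitted delays. The noise variance on $[D]$ is $2$. By (15), the increments therefore have variance at least $4(1-\delta)a$.

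Compare these variables with $s$ independent $\mathcal N(0,2(1-\delta)a)$ variables using (G2). Since $\log s=(1-o(1))\log n$,
$$\mathbb E\max_d\langle\mathbf S^dq_m,Z\rangle\ge(1-o(1))\sqrt{2(1-\delta)a}\sqrt{2\log s}\ge(1-O(\delta))\frac DJ .$$
The delays of different decoys can be chosen separately, so
$$\mathbb E\max_{\Delta\in\mathcal Q_0}\langle\Delta,Z\rangle\ge D-O(\delta n).$$

By (16), this maximum is an $O(\sqrt n)$-Lipschitz function of $\boldsymbol\Sigma^{-1/2}Z$. By (G1), it is within $o(n)$ of its mean with probability $1-o(1)$. Also $\|Z\|^2=n+D+o(n)$ with probability $1-o(1)$. For the maximizing $\Delta$, we conclude that
$$\|Z-\Delta\|^2\le(n+D)-2D+\frac D2+O(\delta n)=n-\frac D2+O(\delta n).$$
∎
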